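# Minimax Rates for Multi-Task Bilevel Optimization with Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu (2023) gave an $O(1/T)$ guarantee for bilevel SGD under decision-dependent distributions, matching the rate for fixed data, and applied it to meta-learning. We determine how much of this parity survives when there are $m$ tasks and $T$ counts queries over all of them. Under strong convexity, monotonicity, Lipschitz and boundedness conditions that are uniform in $m$, the minimax mean squared error is $\Theta((1+\log\min\{m,T\})^2/T)$. Bilevel SGD on all tasks has worst-case error $\Omega(m/T)$.

For responses of smoothness $s\in(1,2]$, with additional lower-level regularity and $m\ge T^3$, the rate depends on how many adapted models may be deployed on each task. It is $T^{-s/(s+1)}$ with one, $\log^2T/T$ with two, and $(\log\log T)^2/T$ with $d_y+2$ or more, where $d_y$ is the fixed dimension of the adapted model. No finite order of smoothness restores $O(1/T)$ uniformly in $m$. The lower bounds hold for adaptive algorithms, with scalar quadratic losses, Gaussian data and any fixed positive sensitivity.

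## 1. Introduction

We study the multi-task form of the bilevel performative prediction (PP) problem of Lu (2023):

$$\min_x\ \frac1m\sum_{i=1}^m\mathbb E_{Z\sim\mathcal D_{x,i}(y_i^*(x))}f_i(x,y_i^*(x);Z)\tag{1a}$$

$$\text{s.t.}\quad y_i^*(x)=\arg\min_{y\in\mathbb R^{d_y}}\mathbb E_{Z\sim\mathcal D_{y,i}(x)}\ell_i(x,y;Z).\tag{1b}$$

The upper-level (UL) variable $x$ is shared, and the lower-level (LL) variable $y_i$ is the model adapted to task $i$. The data at each level react to the decision at the other level.

**Motivation of This Work.** Lu's bilevel stochastic gradient descent (Bi-SGD) has an $O(1/r)$ error guarantee after $r$ iterations. In Lu's main application, meta strategic learning, an iteration over all tasks costs $2m$ queries. This raises two questions. Can the factor $m$ be removed? Does performativity leave the rate unchanged when tasks are plentiful?

**Major Challenges in Multi-Task PP.** A task adapted on few samples deploys an inaccurate model, and its data react to that model. The resulting bias does not average out over tasks. With fixed data, one corrects such a bias by evaluating the same UL sample at a coarse model and a fine model, so that most of the noise cancels. Under performativity, the two models generate different data and this cancellation is unavailable.

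A lower bound must show that no other method avoids the resulting cost. It must also cover algorithms that concentrate their queries on tasks that look informative.

**Main Contributions of This Work.** Under the assumptions of Section 4.2, we prove the following.

- **The minimax rate for every number of tasks.** The optimal error is $\Theta(\Lambda^2/T)$, where $\Lambda$ is the length of an explicit recursion. In the Lipschitz case, the factor $m$ improves to $(1+\log\min\{m,T\})^2$ and no further.
- **An unavoidable cost of performativity.** A quadratic family with error $O(1/T)$ at zero sensitivity has error $\Omega((\log\log T)^2/T)$ when $m\ge T$. This holds at every fixed positive sensitivity and every finite order of smoothness.
- **A hierarchy in deployments.** For smooth responses, scalar adapted models and $m\ge T^3$, one, two and three deployments per task give three different minimax rates. Further deployments do not improve the rate.

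## 2. Background and Related Work

**Performative Prediction.** Perdomo et al. (2020) introduced PP. Mendler-Dünner et al. (2020) proved $O(1/T)$ rates and distinguished samples from deployments. Cutler et al. (2024) proved local asymptotic optimality for a fixed single-level problem. Other lower bounds concern retraining (Khorsandi et al., 2025), strong feedback (Anagnostides et al., 2026) and deployments for stable mixtures (Farina & Perdomo, 2026). Our instances are purely statistical obstacles, since exact retraining solves them in one step. Qian et al. (2026) extend Lu's guarantee to federated problems whose clients share one LL solution.

**Bilevel Optimization and Multilevel Estimation.** Our algorithm uses multilevel Monte Carlo (Giles, 2008). Asi et al. (2021) applied this idea to runs of SGD, and Hu et al. (2023) applied it to bilevel problems with many LL tasks and fixed distributions. For smooth nested objectives with fixed distributions, antithetic differences give unbiased estimators with finite variance and finite expected cost (Blanchet & Glynn, 2015; Goda & Kitade, 2023). Theorem 2 shows that the resulting $O(1/T)$ rate does not extend to our setting. Our one-deployment upper bound is the bias–variance balance of nested simulation (Gordy & Juneja, 2010).

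**Lower Bounds for Nested Sampling.** Wang et al. (2022) give adaptive lower bounds for functionals of a population of noisily observed means. A recent preprint (arXiv:2612.50848) treats nested expectations with a given convex penalty, and also combines perturbations at several scales. In both, the functional is known. Here each task has an unknown response that can be observed only at deployed models.

*Table 1. Mean squared errors proved here, for fixed $\varepsilon$ and $d_y$. The minimax rows are tight up to constants.*

| | Deployments per task | Lipschitz ($s=1$) | Smooth ($1<s\le2$) |
|---|---|---|---|
| Bi-SGD, $T\ge2m$ | one per iteration | $\Omega(m/T)$ | $\Omega((m/T)^s)$ |
| Minimax, any $m$ | unlimited | $(1+\log\min\{m,T\})^2/T$ | $\Lambda^2/T$ |
| Minimax, $m\ge T^3$ | 1 | $T^{-1/2}$ | $T^{-s/(s+1)}$ |
| Minimax, $m\ge T^3$ | 2 | $\log^2T/T$ | $\log^2T/T$ |
| Minimax, $m\ge T^3$ | $\ge d_y+2$ | $\log^2T/T$ | $(\log\log T)^2/T$ |

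## 3. Stability, Queries and Deployments

Write $\ell_i(x,y)$ for the expected LL loss under $\mathcal D_{y,i}(x)$. The hypergradient used by Bi-SGD is

$$g_i(x,y)=\mathbb E\nabla_xf_i-\mathbb E\nabla^2_{xy}\ell_i\,[\mathbb E\nabla^2_{yy}\ell_i]^{-1}\,\mathbb E\nabla_yf_i,$$

where derivatives of $f_i$ are averaged over $\mathcal D_{x,i}(y)$ and those of $\ell_i$ over $\mathcal D_{y,i}(x)$.

**Definition 1.** *(Stable point).* The stable point $x_{\rm S}$ is the zero of $H(x)=\frac1m\sum_ig_i(x,y_i^*(x))$.

This is the characterization used in Lu's analysis of Bi-SGD. It can differ from Lu's Definition 2, in which the UL distribution moves with the optimization variable. On the family of Section 5.1, both notions coincide with the performative optimum.

**Definition 2.** *(Queries and deployments).* An LL query $(i,x,y)$ returns an estimate of $\nabla_y\ell_i(x,y)$. A UL query returns an estimate of $g_i(x,y)$ and *deploys* $y$ on task $i$. Each answer is a fresh draw from a law determined by the query. A $T$-query algorithm may be randomized and adaptive, and makes at most $T$ queries in total. It *uses $B$ deployments* if it never deploys more than $B$ distinct models on one task.

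**Definition 3.** *(Ladder length).* For $s\ge1$ and $0<\varepsilon\le1/2$, let

$$K_0=\max\{1,T/m\},\qquad K_{j+1}=K_j^s/\varepsilon^2,\qquad\Lambda=\min\{j\ge1:K_j\ge T\}.\tag2$$

The recursion is affine in $\log K_j$. For $s=1$, it gives

$$\Lambda\asymp1+\frac{\log\min\{m,T\}}{\log(1/\varepsilon)}.$$

For fixed $s>1$ and fixed $\varepsilon$, it gives

$$\Lambda\asymp1+\log\frac{1+\log T}{1+\log K_0}.$$

The latter is of order $\log\log T$ when $m\ge T$, and is bounded when $m\le T^{1-c}$ for a fixed $c>0$.

## 4. A Multilevel Algorithm

### 4.1. Multilevel Bi-SGD

The constants used here are specified in Section 4.2. Fix $x$ and a task $i$. Let $y^{[k]}$ be the output of $k$ steps of LL SGD, started at $0$, with step sizes $\beta_r=2/(\gamma_yr+2L_\ell)$ for $r\ge0$. Let $\hat g_k(z)$ be the average of $k$ UL answers at $(i,x,z)$.

For powers of two $k<k'$, draw independently a coarse model $y_c\sim y^{[k]}$, a fine model $y_f\sim y^{[k']}$, and the mean $\bar y$ of $k'/k$ further copies of $y^{[k]}$. With $e_l$ the coordinate vectors, set

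$$W_{k,k'}=\hat g_{k'}(y_f)-\hat g_{k'}(y_c)+\hat A(y_c-\bar y),\qquad \hat Ae_l=\sqrt k\Big(\hat g_{k'}\big(y_f+\tfrac{e_l}{\sqrt k}\big)-\hat g_{k'}(y_f)\Big).\tag3$$

The last term of $W_{k,k'}$ has mean zero and cancels the linear effect of the error in $y_c$. Computing (3) takes $d_y+2$ deployments. When $(s,\varepsilon)=(1,1/2)$ we omit the last term, which leaves two.

For a power of two $n\le T$, define

$$k_0=\lceil\max\{1,n/m\}\rceil_2,\qquad k_{j+1}=\min\{n,\lceil k_j^s/\varepsilon^2\rceil_2\},$$

where $\lceil\cdot\rceil_2$ rounds up to a power of two. Stop at the first $J$ with $k_J=n$. The estimator $\hat H_n(x)$ is the sum of the following independent averages.

- *Level 0.* Average $\hat g_{k_0}(y^{[k_0]})$ over all tasks if $m\le n$, and over $n$ random tasks otherwise.
- *Level $j=1,\dots,J$.* Average $W_{k_{j-1},k_j}$ over $n/k_j$ random tasks.

Random tasks are drawn uniformly with replacement. Starting from $x=0$, the algorithm iterates

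$$x\leftarrow\Pi_{\mathcal X}\big(x-\gamma_xL^{-2}\hat H_n(x)\big),\tag4$$

where $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. It doubles $n$ after a constant number of steps, on the schedule in Appendix B.3.

### 4.2. Theoretical Assumptions

Let $\mathcal X$ be the ball of radius $R$ about $0$. The following conditions hold for all $i$ and all $x\in\mathcal X$.

**Assumption 1.** *(Lower level).* The function $\ell_i(x,\cdot)$ is $\gamma_y$-strongly convex and $L_\ell$-smooth, and $\|y_i^*(x)\|\le R$.

**Assumption 2.** *(Upper level).* The map $g_i(x,\cdot)$ is $L$-Lipschitz, and $\frac1m\sum_i\|g_i(x,y_i^*(x))\|^2\le L^2$. Moreover, $x_{\rm S}\in\mathcal X$ and

$$\langle H(x),x-x_{\rm S}\rangle\ge\gamma_x\|x-x_{\rm S}\|^2,\qquad\|H(x)\|\le L\|x-x_{\rm S}\|.$$

**Assumption 3.** *(Oracles).* All answers have variance at most $\sigma^2$. LL answers are unbiased, and UL answers have bias at most $\sigma/\sqrt T$.

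Apart from the boundedness conditions, which keep constants independent of $m$, these are the properties on which Lu's proof rests. See Assumptions 2, 5 and 6, Lemmas 1 and 3, and inequalities (142) and (149) there. We take them as hypotheses.

**Assumption 4.** *(Response of order $s\in[1,2]$ and size $\varepsilon\in(0,1/2]$).* There is a matrix $A=A_i(x)$ with $\|A\|\le L$ such that, for $y^*=y_i^*(x)$ and all $y$,

$$\|g_i(x,y)-g_i(x,y^*)-A(y-y^*)\|\le2L\varepsilon\|y-y^*\|^s.$$

If $s>1$, the LL Hessian is $L$-Lipschitz in $y$ and the LL noise has fourth moment at most $\sigma^4$. If $\varepsilon<1/2$, then $L_\ell=\gamma_y$.

*Remark 1.* For $(s,\varepsilon)=(1,1/2)$, Assumption 4 follows from Assumption 2 with $A=0$. The condition $L_\ell=\gamma_y$ holds in Lu's meta-learning formulation. We need it only to obtain constants that are uniform as $\varepsilon\to0$.

### 4.3. Convergence Rates

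**Theorem 1.** *Suppose that Assumptions 1–4 hold, $m\ge1$ and $T\ge2$. There is a constant $C$, depending only on $\gamma_x,\gamma_y,L_\ell,L,R,\sigma,d_y$, such that multilevel Bi-SGD makes at most $T$ queries and returns $\hat x$ with*

$$\mathbb E\|\hat x-x_{\rm S}\|^2\le C\Lambda^2/T.$$

*If also $m\ge T^3$, there are $T$-query algorithms with mean squared error at most*

1. *$C\Lambda^2/T$, using $d_y+2$ deployments;*
2. *$C\log^2T/T$, using two deployments;*
3. *$C(\varepsilon^{2/(s+1)}T^{-s/(s+1)}+1/T)$, using one deployment.*

## 5. Lower Bounds on the Number of Queries

### 5.1. A Quadratic Family

Let $s\ge1$ and $0<\varepsilon\le1/2$. Write $s=p+\tau$, with $p$ an integer and $\tau\in(0,1]$. Let $\Psi_{s,\varepsilon}$ consist of the smooth, $\varepsilon$-Lipschitz functions $\psi:\mathbb R\to\mathbb R$ for which $|\psi^{(r)}|\le\varepsilon$ for $1\le r\le p$ and $\psi^{(p)}$ is $\tau$-Hölder with constant $\varepsilon$.

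The family $\mathcal Q_{s,\varepsilon}$ consists of the problems

$$f_i=\tfrac12(x-Z)^2,\quad\mathcal D_{x,i}(y)=\mathcal N(\psi_i(y),1),\qquad\ell_i=\tfrac12(y-Z)^2,\quad\mathcal D_{y,i}(x)=\mathcal N(\mu_i,1),$$

with $\mu_i\in[0,1]$, $\psi_i\in\Psi_{s,\varepsilon}$ and $\frac1m\sum_i\psi_i(\mu_i)^2\le1$. A query reveals one sample $Z$. Here $y_i^*=\mu_i$ and $g_i(x,y)=x-\psi_i(y)$, so

$$x_{\rm S}=\theta:=\frac1m\sum_{i=1}^m\psi_i(\mu_i).$$

For $s\le2$, Assumptions 1–4 hold with $\gamma_x=\gamma_y=L_\ell=R=1$ and $L=\sigma=2$. Each task also satisfies Lu's assumptions, with $\varepsilon_x=\varepsilon$ and $\varepsilon_y=C_{\ell xy}=0$. The left sides of Lu's stability conditions (11) and (15) are therefore zero.

We call $\sup_{\mathcal Q_{s,\varepsilon}}\mathbb E(\hat x-x_{\rm S})^2$ the *risk* of an algorithm. In Sections 5 and 6, $c>0$ depends only on $s$.

### 5.2. Optimality of the Multilevel Rate

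**Theorem 2.** *For all $s\ge1$, $\varepsilon\in(0,1/2]$, $m\ge1$ and $T\ge2$, every $T$-query algorithm has risk at least $c\Lambda^2/T$.*

*Remark 2.* At zero sensitivity, each $\psi_i$ is constant. Averaging UL samples from $T$ random tasks then has error at most $2/T$ for every $m$. The factor $\Lambda^2$ is thus entirely due to performativity. For $s=1$ and $m\le T$, it stays bounded only if $\varepsilon$ is polynomially small in $m$.

*Remark 3.* The bound also applies to the exact formulation in Section 7.2 of Lu (2023), where both levels share one distribution map. Take both regularization weights equal to one, and let

$$f_i(y;Z)=\tfrac12(y_1-Z_1)^2-y_2Z_2,\qquad\mathcal D_i(y)=\mathcal N((\mu_i,\psi_i(y_1)),I_2).$$

Then $y_i^*(x)=(\mu_i,x_2+\psi_i(x_1))$ and $H(x)=x-(0,\theta)$. A sample is exactly the combined answer allowed in Appendix C.

**Proposition 1.** *Run Bi-SGD from $x_1=0$ for $n$ iterations, with one LL and one UL query per task per iteration, so that $T=2mn$. For any deterministic UL step sizes in $[0,1]$ and any deterministic LL step sizes, its risk is at least $c\varepsilon^2(m/T)^s$.*

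## 6. Relation between Deployments and Accuracy

**Theorem 3.** *Let $s\ge1$, $\varepsilon\in(0,1/2]$ and $m\ge T\ge2$. Every $T$-query algorithm has risk at least*

1. *$c(\varepsilon^{2/(s+1)}T^{-s/(s+1)}+1/T)$ if it uses one deployment;*
2. *$c\varepsilon^2\log^2T/T$ if it uses two deployments.*

*Remark 4.* With one deployment, an unknown task intercept hides the response near $y_i^*$. A second deployment removes the intercept, but an unknown slope remains. A third removes the slope.

**Corollary 1.** *Fix $s\in[1,2]$, $\varepsilon$, $d_y$, and constants in Assumptions 1–4 that admit $\mathcal Q_{s,\varepsilon}$. The minimax errors over the resulting class have the orders in Table 1.*

This follows from Theorems 1–3, after adding unused coordinates to the hard instances when $d_y>1$.

## 7. Concluding Remarks

Lu's $O(1/T)$ guarantee concerns a fixed problem. It cannot hold uniformly in the number of tasks, and $\Lambda^2$ is the exact order of the loss. The worst case allows tasks to respond in unrelated ways, so shared structure may permit faster rates.

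We have not optimized the dependence on condition numbers or on $d_y$. Our deployment-limited upper bounds require $m\ge T^3$, and the smooth rate for $3\le B\le d_y+1$ remains open.

## References

Anagnostides, I., Chauhan, R., Panageas, I., Sandholm, T., and Yan, J. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

Blanchet, J. and Glynn, P. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

Cutler, J., Díaz, M., and Drusvyatskiy, D. Stochastic approximation with decision-dependent distributions: Asymptotic normality and optimality. *JMLR*, 2024.

Farina, G. and Perdomo, J. C. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026.

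Giles, M. B. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

Goda, T. and Kitade, W. Constructing unbiased gradient estimators with finite variance for conditional stochastic optimization. *Mathematics and Computers in Simulation*, 2023.

Gordy, M. B. and Juneja, S. Nested simulation in portfolio risk measurement. *Management Science*, 2010.

Hu, Y., Wang, J., Xie, Y., Krause, A., and Kuhn, D. Contextual stochastic bilevel optimization. *NeurIPS*, 2023.

Khorsandi, P., Gupta, R., Mofakhami, M., Lacoste-Julien, S., and Gidel, G. Tight lower bounds and improved convergence in performative prediction. *NeurIPS*, 2025.

Lu, S. Bilevel optimization with coupled decision-dependent distributions. *ICML*, 2023.

Mendler-Dünner, C., Perdomo, J., Zrnic, T., and Hardt, M. Stochastic optimization for performative prediction. *NeurIPS*, 2020.

Perdomo, J., Zrnic, T., Mendler-Dünner, C., and Hardt, M. Performative prediction. *ICML*, 2020.

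Qian, L., Liu, C., Cao, X., Zhao, J., and Lam, K.-Y. Federated bilevel performative prediction. arXiv:2606.19734, 2026.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Wang, Y., Baharav, T. Z., Han, Y., Jiao, J., and Tse, D. Beyond the best: Estimating distribution functionals in infinite-armed bandits. *NeurIPS*, 2022.

*Where curvature matters in adaptive estimation of nested expectations.* arXiv:2612.50848.

## A. Preliminaries

In Appendix B, constants have the dependence stated in Theorem 1. Elsewhere they depend only on $s$.

### A.1. Bump Functions

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$.

**Lemma 1.** *There is $c_s\in(0,1]$ with the following property. Suppose that $0<u_j\le1$, $u_{j+1}\le u_j/2$ and $|h_j|\le c_s\varepsilon u_j^s$. Then every finite sum $\psi(y)=b+\sum_jh_j\phi((y-\mu)/u_j)$ lies in $\Psi_{s,\varepsilon}$.*

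*Proof.* The derivatives of the $j$th summand vanish unless $u_j/2<|y-\mu|<u_j$, and these regions are disjoint. Hence, for $1\le r\le p+1$,

$$|\psi^{(r)}(y)|\le Cc_s\varepsilon|y-\mu|^{s-r}\quad\text{if }0<|y-\mu|<1,$$

and $\psi^{(r)}(y)=0$ otherwise. This bounds $\psi'$ and the derivatives up to order $p$. The integral of $|z|^{\tau-1}$ over an interval of length $h$ is at most $2h^\tau/\tau$, so the case $r=p+1$ gives the Hölder bound. Take $c_s$ small enough. ∎

### A.2. Information Inequalities

Each lower bound draws the tasks independently from a prior indexed by a scalar $\vartheta$. The location $\mu_i$ always has density

$$\pi_0(\mu)=30\mu^2(1-\mu)^2\ \text{ on }[0,1],\qquad\int(\pi_0')^2/\pi_0=40.$$

Let $\mathcal F_t$ be generated by the algorithm's random seed and its first $t$ answers. Let $i_t$ be the task queried at time $t$, and $N_i$ the total number of queries to task $i$. Let $I(\vartheta)$ be the Fisher information of the whole transcript.

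The next lemma is the standard comparison of two mixtures (Tsybakov, 2009).

**Lemma 2.** *Every $T$-query algorithm has risk at least $1/(16T)$. Its risk is also at least $\Delta^2/1600$ if, for some $\delta>0$:*

- *$\delta^2I(\vartheta)\le1/4$ for all $|\vartheta|\le\delta$;*
- *under $\vartheta=\pm\delta$, the instance lies in $\mathcal Q_{s,\varepsilon}$ with probability at least $0.95$, and $\theta$ has mean $\pm\Delta$ and variance at most $1/T$.*

*Proof.* Compare the instances $\psi_i\equiv\pm1/(2\sqrt T)$ with $\mu_i=0$. Their transcripts have KL divergence at most $1/2$, and hence total variation distance at most $1/2$. On one of them, $\hat x$ fails to have the correct sign with probability at least $1/4$. This proves the first claim, and also the second when $\Delta^2<100/T$.

Otherwise, the mixtures at $\pm\delta$ have total variation distance at most $\frac12\int_{-\delta}^{\delta}\sqrt I\le1/2$. Under one of them, the sign fails with probability at least $1/4$. By Chebyshev's inequality, $\theta$ is within $\Delta/2$ of its mean with probability at least $0.96$. So with probability at least $0.16$, the instance is in the family and the error is at least $\Delta/2$. ∎

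Let $\mathcal M_{i,t}(\vartheta)$ be the likelihood of the answers from task $i$ up to time $t$, integrated over that task's prior. Let $S_i$ be the final value of $\partial_\vartheta\log\mathcal M_{i,t}$. In all our constructions, the supports do not depend on $\vartheta$ and these scores are bounded. We may therefore differentiate under the integral.

**Lemma 3.** $I(\vartheta)=\sum_i\mathbb ES_i^2$.

*Proof.* Given the seed, the transcript has density $\prod_i\mathcal M_{i,t}$, so its final score is $\sum_iS_i$. The ratio $\mathcal M_{i,t}/\mathcal M_{i,t-1}$ equals $1$ if $i_t\ne i$. Otherwise it is the conditional density of the next answer, whose score has conditional mean zero. The task scores are thus martingales that never move at the same time, and so they are orthogonal. ∎

Now fix a task and drop its index. Let $\mathcal L_t$ be the likelihood of its answers, given $\mu$ and possibly other task parameters that are independent of $\mu$ under the prior. Let $\pi_t$ be the posterior density of $\mu$ given $\mathcal F_t$. Put

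$$X_t=\partial_\mu\log(\pi_0\mathcal L_t),\qquad\mathcal I_t=\int(\pi_t')^2/\pi_t,$$

with $X_t$ evaluated at the true parameters.

**Lemma 4.** *The following hold.*

*(a) $2\le2\|\pi_t\|_\infty\le\int|\pi_t'|\le\sqrt{\mathcal I_t}$.*

*(b) $\int|\pi_t'|\le\mathbb E[|X_t|\mid\mathcal F_t]$ and $\mathcal I_t\le\mathbb E[X_t^2\mid\mathcal F_t]$.*

*(c) $\mathbb E[X_0^2\mathbf 1\{N\ge1\}]\le40\,\mathbb EN$.*

*Proof.* The density $\pi_t$ lives on $[0,1]$ and vanishes at both ends. This and Cauchy–Schwarz give (a). Differentiating the posterior gives $(\pi_t'/\pi_t)(\mu)=\mathbb E[X_t\mid\mu,\mathcal F_t]$, so (b) follows from Jensen's inequality. Whether a task is ever queried is independent of its parameters, which gives (c). ∎

## B. Multilevel Bi-SGD (Proof of Theorem 1)

### B.1. Error of the LL Iterates

**Lemma 5.** *For $k\ge1$, the error $\eta_k=y^{[k]}-y^*$ satisfies*

$$\mathbb E\|\eta_k\|^2\le C/k,\qquad\mathbb E\|\eta_k\|^{2s}\le Ck^{-s},\qquad\|\mathbb E\eta_k\|\le C\varepsilon k^{-s/2}.$$

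*Proof.* Put $t_k=k+2L_\ell/\gamma_y\ge2$, so that $\beta_k=2/(\gamma_yt_k)\le1/L_\ell$. Since $(t-1)/t^2\le1/(t+1)$, induction shows that

$$v_{k+1}\le(1-2/t_k)v_k+C/t_k^2\ \text{ for all }k\quad\Longrightarrow\quad v_k\le\max\{C,t_0v_0\}/t_k.\tag5$$

Write $\eta_{k+1}=u+\xi$, where $u$ is the result of an exact gradient step and $\xi$ has conditional mean zero. Strong convexity and smoothness give $\|u\|\le(1-2/t_k)\|\eta_k\|$. Thus (5) applies to $v_k=\mathbb E\|\eta_k\|^2$.

If $s>1$, expanding the fourth power gives

$$\mathbb E\|u+\xi\|^4\le\mathbb E\big[\|u\|^4+8\|u\|^2\|\xi\|^2+3\|\xi\|^4\big]\le\Big(\sqrt{\mathbb E\|u\|^4}+4\beta_k^2\sigma^2\Big)^2.$$

So (5) applies to $v_k=(\mathbb E\|\eta_k\|^4)^{1/2}$, and the second bound follows.

For the third bound, suppose first that $L_\ell=\gamma_y$. Then the LL gradient is $\gamma_y(y-y^*)$ and $\beta_0=1/\gamma_y$, so $\mathbb E\eta_k=0$ for $k\ge1$. Otherwise $\varepsilon=1/2$, and the case $s=1$ follows from the first bound. For $s>1$, linearizing the gradient at $y^*$ gives

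$$\|\mathbb E\eta_{k+1}\|\le(1-2/t_k)\|\mathbb E\eta_k\|+\tfrac12\beta_kL\,\mathbb E\|\eta_k\|^2.$$

By (5), $\|\mathbb E\eta_k\|\le C/k$. ∎

### B.2. Error of the Hypergradient Estimator

**Lemma 6.** *For $x\in\mathcal X$, computing $\hat H_n(x)$ takes at most $(d_y+5)(J+1)n$ queries. Moreover,*

$$\mathbb E\|\hat H_n(x)-H(x)\|^2\le C\Big(\frac{J+1}n+\frac{(J+1)^2}T\Big),\qquad J\le\Lambda+\lceil\log_4(T/n)\rceil.$$

*Proof.* Level 0 costs at most $4n$ queries, and $W_{k,k'}$ costs at most $(d_y+5)k'$. This gives the query bound.

Fix a task, and let $(k,k')=(k_{j-1},k_j)$. Then $\varepsilon^2k^{-s}\le2/k'$. By Lemma 5, each deployed point $z$ satisfies $\mathbb E\|z-y^*\|^{2s}\le Ck^{-s}$. Assumptions 3 and 4, together with $k'\le T$, give

$$\hat g_{k'}(z)=g_i(x,y^*)+A(z-y^*)+r(z),\qquad\mathbb E\|r(z)\|^2\le C/k'.$$

Consequently $\mathbb E\|\hat A-A\|^2\le Ck/k'$, and

$$W_{k,k'}=A(y_f-\bar y)+r(y_f)-r(y_c)+(\hat A-A)(y_c-\bar y).$$

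Lemma 5 gives $\mathbb E\|y_f-\bar y\|^2\le C/k'+C\varepsilon^2k^{-s}\le C/k'$ and $\mathbb E\|y_c-\bar y\|^2\le C/k$. Since $\hat A$ is independent of $y_c-\bar y$, we obtain $\mathbb E\|W_{k,k'}\|^2\le C/k'$. In the two-deployment version, $k'\le8k$, and the same bound follows from the Lipschitz property of $g_i$.

Each level $j\ge1$ therefore has variance at most $C/n$. If $m\le n$, level 0 has variance at most $C/(mk_0)\le C/n$. If $m>n$, its summands have bounded second moment by Assumption 2, so its variance is again at most $C/n$.

The term $\hat A(y_c-\bar y)$ has mean zero. The level means therefore telescope to $\frac1m\sum_i\mathbb Eg_i(x,y^{[n]})$, up to an oracle bias of at most $(2J+1)\sigma/\sqrt T$. This average is within $C/\sqrt n$ of $H(x)$, which proves the error bound.

Finally, $k_{j+1}\ge\min\{n,4k_j\}$. After $\lceil\log_4(T/n)\rceil$ steps, the sequence has reached $n$ or is at least $K_0$. By (2), it reaches $n$ within $\Lambda$ further steps. ∎

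### B.3. Convergence of the UL Iterates

**Lemma 7.** *Let $\rho>0$, and let $Q\ge0$ be an integer with $2^{-Q}\le C\rho$. Suppose that, for each $0\le q\le Q$ and $x\in\mathcal X$, we can estimate $H(x)$ using at most $C(q+1)2^{-q}T$ queries, with mean squared error at most $C(q+1)^22^q\rho$. Then $T$ queries suffice to estimate $x_{\rm S}$ with mean squared error $O(\rho)$.*

*Proof.* By Assumption 2, the update (4) with the exact field $H$ contracts the distance to $x_{\rm S}$ by $\kappa=(1-\gamma_x^2/L^2)^{1/2}$. Choose constant integers $P\ge1$ and $q_0\ge0$ such that

$$\kappa^P\le1/2,\qquad CP\sum_{q\ge q_0}(q+1)2^{-q}\le1.$$

If $Q<q_0$, output $0$. Its squared error is at most $R^2\le R^22^{q_0-Q}=O(\rho)$.

Otherwise, for $q=Q,Q-1,\dots,q_0$, take $P$ steps with fresh copies of estimator $q$. The total cost is at most $T$. By Minkowski's inequality, stage $q$ changes the root mean squared error from $d$ to at most $d/2+O((q+1)2^{q/2}\sqrt\rho)$. The final root mean squared error is at most

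$$2^{q_0-Q}R+O(\sqrt\rho)\sum_{q\ge q_0}2^{q_0-q}(q+1)2^{q/2}=O(\sqrt\rho).\qquad∎$$

*Proof of Theorem 1.* Note that $\Lambda\le T$. Let $2^Q$ be the largest power of two not exceeding $T/\Lambda$, and take $n=2^{Q-q}$. Then $T/n\le2^{q+1}\Lambda$, so $J+1\le4(q+1)\Lambda$. By Lemma 6, Lemma 7 applies with $\rho=\Lambda^2/T$. This proves the main bound.

Now let $m\ge T^3$. All tasks are then drawn at random, and there are at most $T$ draws. The probability of a repeated draw is at most $1/T$. If one occurs, stop and output $0$, which adds at most $R^2/T$ to the error. This proves item 1. Running the same algorithm with $(s,\varepsilon)=(1,1/2)$ proves item 2.

For item 3, put $k=\lceil(\varepsilon^2T)^{1/(s+1)}\rceil\le T$, and let $2^Q$ be the largest power of two not exceeding $T/k$. On each of $n=2^{Q-q}$ random tasks, make one UL query at $y^{[k]}$, and average the answers. This costs at most $2^{1-q}T$ queries. By Lemma 5 and Assumptions 2–4, the mean squared error is at most

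$$C(1/n+\varepsilon^2k^{-s}+1/T)\le C2^qk/T.$$

Apply Lemma 7 with $\rho=k/T$, and treat repeated draws as before. ∎

## C. Unlimited Deployments (Proof of Theorem 2)

We strengthen the oracle so that a query $(i_t,y_t)$ returns both $\mu_{i_t}+\xi_t$ and $\psi_{i_t}(y_t)+\zeta_t$, with independent standard normal noises.

The response will be a stack of $J$ bumps centered at $\mu_i$, in which the height of each bump is the width of the next. Raising every mean height by the same amount moves $\theta$ by $J$ times that amount. We show that the information about this shift is nevertheless $O(T)$, independently of $J$.

### C.1. The Prior

Fix an integer $\nu\ge1$ with $2^{1-\nu}\le c_s$. Put $J=\lfloor(\Lambda-1)/\nu\rfloor$, so that $J+1\ge\Lambda/\nu$. If $J=0$, the first claim of Lemma 2 suffices.

Otherwise, set $n_j=K_{j\nu}$ and $w_j=n_j^{-1/2}$ for $0\le j\le J$. Each step of (2) multiplies $K_j$ by at least $4$, so

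$$w_0\le1,\qquad w_j\le c_s\varepsilon w_{j-1}^s\le w_{j-1}/2,\qquad w_J>T^{-1/2}.$$

Let $|\vartheta|\le\delta:=1/(50\sqrt T)$. For each task, independently draw $\mu\sim\pi_0$ and $a_1,\dots,a_J\in[-1,1]$, where $a_j$ has density $\frac12(1+\vartheta a/w_j)$. Set

$$\psi(y)=\sum_{j=1}^Jw_ja_j\phi_j(y),\qquad\phi_j(y)=\phi\Big(\frac{y-\mu}{w_{j-1}}\Big).$$

By Lemma 1 and $\sum_{j\ge1}w_j\le1$, every such instance lies in $\mathcal Q_{s,\varepsilon}$. Also,

$$\mathbb E\theta=J\vartheta/3,\qquad\operatorname{Var}\theta\le\frac1m\sum_{j\ge1}w_j^2\le\frac{w_0^2}m\le\frac1T.\tag6$$

### C.2. Two Expressions for the Score

Fix a task. Sums over $t$ below run over the queries to this task, and $k_t\in\{1,\dots,N\}$ is the position of query $t$ among them. Differentiating the prior gives

$$S=\sum_{l=1}^J\mathbb E[\chi_l\mid\mathcal F_T],\qquad\chi_l=\frac{a_l}{w_l+\vartheta a_l},\qquad|\chi_l|\le2\sqrt{n_l}.$$

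The likelihood $\mathcal L=\mathcal L_T(\mu,a)$ satisfies $\partial_{a_l}\log\mathcal L=w_l\sum_t\zeta_t\phi_l(y_t)$. Integration by parts gives $\int_{-1}^1a_l\mathcal L\,da_l=\frac12\int_{-1}^1(1-a_l^2)\partial_{a_l}\mathcal L\,da_l$. Hence

$$\mathbb E[\chi_l\mid\mathcal F_T]=\mathbb E\Big[\omega_l\sum_t\zeta_t\phi_l(y_t)\,\Big|\,\mathcal F_T\Big],\qquad\omega_l=\frac{1-a_l^2}{2(1+\vartheta a_l/w_l)}\in[0,1].\tag7$$

Let $j(k)$ be the least $j\in\{1,\dots,J\}$ with $n_j\ge k$, or $J+1$ if there is none. Define $M_{J+1}=0$ and

$$M_j=\sum_{t:\,k_t\le n_j}\zeta_t\sum_{l\ge j}\omega_l\phi_l(y_t),\qquad1\le j\le J.$$

Since $j(N)$ is $\mathcal F_T$-measurable, we may apply (7) to exactly the indices $l\ge j(N)$. This gives

$$S=\mathbb E\Big[\sum_{l<j(N)}\chi_l+M_{j(N)}\,\Big|\,\mathcal F_T\Big].$$

For $l<j(N)$ we have $n_l<N$, and $\sqrt{n_l}$ at least doubles with $l$. The first sum is therefore at most $4\sqrt N$ in absolute value. Thus

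$$(\mathbb ES^2)^{1/2}\le4(\mathbb EN)^{1/2}+\Big(\sum_j\mathbb EM_j^2\Big)^{1/2}.\tag8$$

### C.3. Queries Rarely Reach the Narrow Bumps

Let $D_t$ count the indices $l\in\{j(k_t),\dots,J\}$ with $|y_t-\mu|\le w_{l-1}$. These indices form an initial segment. Given all task parameters, each $M_j$ is a sum of martingale differences. Therefore

$$\sum_j\mathbb EM_j^2=\mathbb E\sum_t\sum_{j\ge j(k_t)}\Big(\sum_{l\ge j}\omega_l\phi_l(y_t)\Big)^2\le\mathbb E\sum_t\sum_{d\ge1}d^2\mathbf 1\{D_t\ge d\}.$$

For $d\ge2$, the event $D_t\ge d$ implies

$$|y_t-\mu|\le w_{j(k_t)+d-2}\le2^{2-d}k_t^{-1/2}.$$

The quantities $i_t$, $y_t$ and $k_t$ are $\mathcal F_{t-1}$-measurable. This event thus has conditional probability at most $2^{3-d}k_t^{-1/2}\|\pi_{t-1}\|_\infty$. Since $\sum_{d\ge2}d^22^{3-d}=44$,

$$\sum_j\mathbb EM_j^2\le\mathbb EN+44\,\mathbb E\sum_tk_t^{-1/2}\|\pi_{t-1}\|_\infty.\tag9$$

The process $X_t-X_0$ is a martingale given the task parameters. Its increment is $\xi_t-\zeta_t\psi'(y_t)$ when this task is queried, and zero otherwise. As $|\psi'|\le1$, Doob's inequality gives $\mathbb E\max_t|X_t-X_0|^2\le8\,\mathbb EN$.

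Using Lemma 4, the bound $\sum_{k\le N}k^{-1/2}\le2\sqrt N$ and Cauchy–Schwarz, we get

$$\mathbb E\sum_tk_t^{-1/2}\|\pi_{t-1}\|_\infty\le\tfrac12\mathbb E\sum_tk_t^{-1/2}|X_{t-1}|\le\mathbb E\big[\sqrt N\max_t|X_t|\big]\le(\sqrt{40}+\sqrt8)\,\mathbb EN\le10\,\mathbb EN.$$

By (8) and (9), $\mathbb ES^2\le(4+21)^2\,\mathbb EN$. Lemma 3 now gives $I(\vartheta)\le625T$, so $\delta^2I(\vartheta)\le1/4$. By (6), Lemma 2 applies with $\Delta=J\delta/3$. Since $J\ge\Lambda/(2\nu)$, the theorem follows. ∎

## D. Limited Deployments (Proof of Theorem 3)

Let $B\in\{1,2\}$. We strengthen the oracle so that a deployment reveals $\psi_i(y)$ exactly. The algorithm can then simulate all UL answers at that point. At the end, we add deployments so that every queried task has exactly $B$ distinct ones. Counting each deployment as one query, $\sum_iN_i\le3T$.

Both priors include an independent intercept $b$ with centered logistic density $\lambda$ of scale $1/20$. Its variance is below $0.01$, and the first two derivatives of $\log\lambda$ are bounded.

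For a queried task, let $\mathcal P(\mu,\vartheta)$ be the density of its $B$ revealed values given $\mu$. Write $\pi$ and $\mathcal I$ for the final values of $\pi_t$ and $\mathcal I_t$. Then

$$S=\int\partial_\vartheta\log\mathcal P(\mu,\vartheta)\,\pi(\mu)\,d\mu.\tag{10}$$

For a task that is never queried, $S=0$.

In both cases we will check that $|\partial_\mu\log\mathcal P|\le C$. The final location score is $X_0+\sum_t\xi_t+\partial_\mu\log\mathcal P$, where the sum runs over the task's LL queries and has second moment at most $\mathbb EN$. Lemma 4 then gives

$$\mathbb E[\mathcal I\,\mathbf 1\{N\ge1\}]\le C\,\mathbb EN.\tag{11}$$

### D.1. One Deployment

If $\varepsilon^2T\le1$, the bound $1/(16T)$ suffices. Otherwise, put $w=(\varepsilon\sqrt T)^{-1/(s+1)}\le1$ and $\delta=c_0\varepsilon w^s$, where $c_0\le\min\{c_s,0.1\}$. For $|\vartheta|\le\delta$, take

$$\psi(y)=b+\vartheta\phi((y-\mu)/w).$$

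Lemma 1 gives $\psi\in\Psi_{s,\varepsilon}$. Since $\mathbb E\psi(\mu)^2\le0.02$, Markov's inequality puts the instance in $\mathcal Q_{s,\varepsilon}$ with probability at least $0.98$. The target $\theta$ has mean $\vartheta$ and variance at most $1/m\le1/T$.

If the value $v$ is revealed at $y$, then $\mathcal P=\lambda(v-\vartheta\phi((y-\mu)/w))$. Hence

$$|\partial_\mu\log\mathcal P|\le C,\qquad|\partial_\vartheta\log\mathcal P|\le C\,\mathbf 1\{|y-\mu|\le w\}.$$

By (10) and Lemma 4(a), $|S|\le Cw\sqrt{\mathcal I}$. By (11) and Lemma 3, $I(\vartheta)\le Cw^2T$. As $\delta^2w^2T=c_0^2$, Lemma 2 applies with $\Delta=\delta$ once $c_0$ is small enough. Finally, $\delta^2=c_0^2\varepsilon^{2/(s+1)}T^{-s/(s+1)}$. ∎

### D.2. Two Deployments

*The prior.* Let

$$J=\Big\lfloor\frac{\log_2T}{4(s+2)}\Big\rfloor,\qquad\Phi(z)=\sum_{j=0}^{J-1}\phi(2^jz).$$

Then $\Phi$ is supported in $[-1,1]$, $0\le\Phi\le\Phi(0)=J$, and $\int\Phi\le4$. Also $\|\Phi^{(r)}\|_\infty\le C2^{rJ}$ for $1\le r\le s+2$.

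Bounded $T$ is covered by the first claim of Lemma 2. We may therefore assume that $T$ is large enough that $J\ge1$ and, for $|\vartheta|\le T^{-1/2}$,

$$|\vartheta|\,\|\Phi^{(r)}\|_\infty\le\tfrac14\quad(0\le r\le s+2),\qquad|\vartheta|\,\|\Phi'\|_\infty^2\le1.\tag{12}$$

Draw $a$ uniformly from $[-1,1]$, independently of $b$ and $\mu$, and set

$$\psi(y)=b+\frac\varepsilon8\big[ay+\vartheta(1-a^2)\Phi(y-\mu)\big].$$

By (12), the derivatives of $\psi$ of orders $1,\dots,p+1$ are at most $\varepsilon/2$ in absolute value, so $\psi\in\Psi_{s,\varepsilon}$. Again $\mathbb E\psi(\mu)^2\le0.02$. The instance thus lies in the family with probability at least $0.98$, and $\theta$ has mean $\varepsilon J\vartheta/12$ and variance at most $1/T$.

*The likelihood.* Let $y\ne y'$ be the deployed points. If both lie outside $[-1,2]$, then $\mathcal P$ depends on neither $\mu$ nor $\vartheta$. Otherwise, label them so that $y\in[-1,2]$, and put

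$$V(\mu)=\Phi(y-\mu),\qquad G(\mu)=\frac{\Phi(y-\mu)-\Phi(y'-\mu)}{y-y'}.$$

The revealed values are equivalent to

$$v=\psi(y),\qquad u=\frac8\varepsilon\cdot\frac{\psi(y)-\psi(y')}{y-y'}=a+\vartheta G(\mu)(1-a^2).$$

For $|z_1|\le1/4$, the map $a\mapsto a+z_1(1-a^2)$ is a bijection of $[-1,1]$ with derivative in $[1/2,3/2]$. Let $a(z_1)$ be the preimage of $u$. A change of variables shows that the density of $(v,u)$ satisfies $\log\mathcal P=\Gamma(\vartheta G,\vartheta V)$, where

$$\Gamma(z_1,z_2)=\log\lambda\Big(v-\frac\varepsilon8\big[a(z_1)y+z_2(1-a(z_1)^2)\big]\Big)-\log\big(2-4z_1a(z_1)\big).$$

The function $\Gamma$ is determined by the observed $(v,u,y)$. Implicit differentiation shows that its first and second derivatives are bounded by an absolute constant on $|z_1|,|z_2|\le1/4$.

Since $|G|\le\|\Phi'\|_\infty$ and $|G'|\le\|\Phi''\|_\infty$, (12) gives $|\partial_\mu\log\mathcal P|\le C$ and

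$$\big|\partial_\vartheta\log\mathcal P-\partial_1\Gamma(0,0)\,G\big|\le C|\vartheta|(|G|+V)|G|+CV\le C(1+V).$$

The coefficient $\partial_1\Gamma(0,0)$ does not depend on $\mu$. By (10) and $\int V\pi\le4\|\pi\|_\infty$,

$$|S|\le C\Big(1+\|\pi\|_\infty+\Big|\int G\pi\Big|\Big).\tag{13}$$

*Cancellation across scales.* Fix $z$, and let

$$E_j=\int2^j\phi'(2^j(z-\mu))\,\pi(\mu)\,d\mu.$$

Directly, $|E_j|\le C2^j$. Integration by parts, Cauchy–Schwarz and Lemma 4(a) also give

$$|E_j|=\Big|\int\phi(2^j(z-\mu))\,\pi'(\mu)\,d\mu\Big|\le\big(2^{1-j}\|\pi\|_\infty\mathcal I\big)^{1/2}\le2^{-j/2}\mathcal I^{3/4}.$$

Use the first bound when $2^j\le\sqrt{\mathcal I}$, and the second otherwise. Both sums are geometric, so

$$\Big|\int\Phi'(z-\mu)\pi(\mu)\,d\mu\Big|\le C\sqrt{\mathcal I}.$$

Since $G(\mu)$ is the average of $\Phi'(z-\mu)$ over $z$ between $y$ and $y'$, (13) and Lemma 4(a) yield $|S|\le C\sqrt{\mathcal I}$. By (11) and Lemma 3, $I(\vartheta)\le CT$.

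Apply Lemma 2 with $\delta=c_0/\sqrt T$ for a small constant $c_0$, and $\Delta=\varepsilon J\delta/12$. Since $J\ge c\log T$, the claim follows. ∎

## E. The Bias of Bi-SGD (Proof of Proposition 1)

Put $w=1/(2\sqrt n)$ and $h=c_s\varepsilon w^s$. Consider two instances with identical tasks, indexed by $\mu\in\{0,2w\}$:

$$\mu_i=\mu,\qquad\psi_i(y)=-\tfrac12+h\big(1-\phi((y-\mu)/w)\big).$$

Both lie in $\mathcal Q_{s,\varepsilon}$ by Lemma 1, and both have $\theta=-1/2$.

The LL iterate $y_{i,r}$ is a function of at most $n$ LL samples from task $i$. Its laws under the two instances have KL divergence at most $1/2$, and hence total variation distance at most $1/2$. The intervals $(-w,w)$ and $(w,3w)$ are disjoint, so the two values of $\Pr(|y_{i,r}-\mu|\ge w)$ sum to at least $1/2$. The two values of $\mathbb E\psi_i(y_{i,r})-\theta$ therefore sum to at least $h/2$.

The UL update is

$$x_{r+1}=(1-\alpha_r)x_r+\frac{\alpha_r}m\sum_i\big(\psi_i(y_{i,r})+\zeta_{i,r}\big).$$

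Hence $\mathbb Ex_{n+1}-\theta$ is a convex combination of $1/2$ and the numbers $\mathbb E\psi_i(y_{i,r})-\theta$, with the same weights in both instances. In one instance the bias is at least $h/4$, and so the mean squared error is at least $h^2/16\ge c\varepsilon^2(m/T)^s$. ∎
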